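# A Staircase Phase Transition for the Modewise Additive Factor Model with Proportional Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modewise additive factor model $X_t=F_tA^\top+BG_t^\top+E_t$, projecting out one loading space reduces estimation of the other to principal component analysis. We determine when both spaces can be estimated from a fixed number $n\ge2$ of observations, as the dimensions $d_1,d_2$ and ranks $r_1,r_2$ grow in fixed proportions. The answer depends on $r_1/(d_1-r_2)$ and $r_2/(d_2-r_1)$ through an explicit region, whose boundary contains two infinite staircases with generalized Fibonacci steps. Consider standard Gaussian factors and noise, and a common squared loading strength that diverges at most linearly in the dimension. Consistency in normalized Frobenius loss is then possible inside the region and impossible outside its closure. The impossibility persists without noise, and it covers cases in which equations outnumber unknowns and each space is estimable given the other. Inside the region, when $r_1/d_2+r_2/d_1<1$, a noniterative spectral estimator attains the minimax rate in spectral norm. Its guarantee needs only density and norm bounds on the factors. The boundary itself is not resolved.

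## 1 Introduction

Factor models describe high-dimensional observations through a smaller set of latent variables (Bai, 2003). For matrix data, the Tucker factor model lets one latent matrix act on both modes (Wang et al., 2019). An additive alternative gives each mode its own factors:
$$X_t=F_tA^\top+BG_t^\top+E_t=:M_t+E_t,\qquad t=1,\dots,n. \tag{1}$$
Here $X_t\in\mathbb R^{d_1\times d_2}$, the loadings are $A\in\mathbb R^{d_2\times r_1}$ and $B\in\mathbb R^{d_1\times r_2}$, and the factors are $F_t\in\mathbb R^{d_1\times r_1}$ and $G_t\in\mathbb R^{d_2\times r_2}$.

Yuan et al. (2023) fit (1) by quasi-likelihood. Tang et al. (2025) study it as a matrix spiked covariance model and give an initializer that can be exact without noise. Chen et al. (2025) call it the Modewise Additive Factor Model (MAFM). Their COMPAS algorithm estimates each loading space after projecting out the current estimate of the other. Under a contraction condition, it attains the bound they derive for an oracle that knows the other space, so the two modes effectively do not interfere. For $d_1\asymp d_2$, that condition requires at least $n\gtrsim(r_1\vee r_2)^2$.

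In this paper, we ask how far this relation between sample size and ranks can be improved by any method. Put
$$p=d_1-r_2,\qquad q=d_2-r_1,\qquad x=r_1/p,\qquad y=r_2/q.$$
The two oracles succeed when $x<n$ and $y<n$. Counting equations suggests that joint estimation should succeed when $x+y<n$. The correct region, denoted by $\mathcal R_n$, is smaller than both. For example, if $n=3$, the supremum of the admissible values of $y$ drops through $8/3,\ 21/8,\ 55/21,\dots$ as $x$ crosses $1/3,\ 3/8,\dots$.

We prove three results, all for fixed $n\ge2$ and $p\asymp q\asymp d_1+d_2$.

First, fix the proportions of $d_1,d_2,r_1,r_2$ outside the closure of $\mathcal R_n$. Then every estimator has normalized Frobenius error bounded away from zero, uniformly in the dimension and the signal strength. The bound holds for independent standard Gaussian factors, which satisfy the factor assumptions of Chen et al. (2025). Cross-modal interference can therefore rule out consistency even though both oracles are consistent.

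Second, suppose that $(x,y)$ lies in a fixed interior part of $\mathcal R_n$ where $r_1/d_2+r_2/d_1<1$. A new estimator, *Kronecker-LIfted Projection* (KLIP), attains the minimax rate in spectral norm under density and norm bounds on the factors. For square data with equal ranks, two observations suffice for ranks up to $(1/2-\epsilon)d$.

Third, in the rest of $\mathcal R_n$, least squares is consistent in normalized Frobenius loss, provided the loading strengths are comparable and the density bound holds jointly for both factors.

The exact algebra behind $\mathcal R_n$ comes from the theory of Kronecker quivers, and Remark 1 credits it. That theory concerns ranks of generic matrices. It does not say whether an ambiguity stays large, or a unique solution stays stable, as the dimension grows. Our contribution is to establish both, with constants independent of the dimension.

### 1.1 Notation

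The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The $j$th largest singular value is $\sigma_j$, and $\otimes$ is the Kronecker product. Throughout, $p,q,r_1,r_2\ge1$ and $N=d_1+d_2$.

The loadings are deterministic and have full column rank. Let $U_A$ and $U_{A\perp}$ be orthonormal bases of ${\rm col}(A)$ and its orthogonal complement, with projections $P_A$ and $P_A^\perp$, and similarly for $B$. Define
$$\lambda=\sigma_{r_1}^2(A)\wedge\sigma_{r_2}^2(B),\qquad \ell_A=N^{-1}\|\widehat P_A-P_A\|_{\rm F}^2,\qquad \ell_B=N^{-1}\|\widehat P_B-P_B\|_{\rm F}^2 .$$
Note that $\ell_A\le\|\widehat P_A-P_A\|^2$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\lambda$.

### 1.2 Organization

Section 2 defines $\mathcal R_n$, and Section 3 describes the estimators. Section 4 states the upper and lower bounds. Section 5 gives the singular value inequality behind KLIP. Section 6 contains examples, and Section 7 concludes. All proofs are in the Appendix.

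## 2 The Staircase Region

The signal in (1) satisfies $U_{B\perp}^\top M_tU_{A\perp}=0$ for every $t$. These are $npq$ equations for two subspaces with $r_1q+r_2p$ degrees of freedom, which gives the count $x+y<n$.

To describe the correction to this count, let
$$z_0=0,\quad z_1=1,\quad z_{j+1}=nz_j-z_{j-1},\qquad s_j=z_j/z_{j+1}.$$
Then
$$z_{j+1}^2-z_jz_{j+2}=1,\qquad n-s_j=1/s_{j+1}. \tag{2}$$
In particular, consecutive terms are coprime, and $s_j$ increases to $s_*=(n-\sqrt{n^2-4})/2$. Define
$$\mathcal S_n=\{s_j:j\ge1\}\cup[s_*,1/s_*]\cup\{1/s_j:j\ge1\},$$
$$\mathcal R_n=\bigcup_{s\in\mathcal S_n}\{(x,y):0<x<s,\ 0<y<n-s\}. \tag{3}$$
By (2), the region is symmetric in $x$ and $y$. For $0<x\le y$, membership means
$$y<n-s_j\quad\text{if } s_{j-1}\le x<s_j,\qquad\qquad y<n-x\quad\text{if } x\ge s_*.$$
For $n=2$ the steps are $s_j=j/(j+1)$, and the two staircases meet at $(1,1)$. For $n\ge3$ they are joined by a segment of the line $x+y=n$. We will also use the equivalence
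$$xy<1\iff r_1/d_2+r_2/d_1<1 .$$

The first step has a simple interpretation. If $x<1/n$ and $y<n$, then for generic factors the matrix $[M_1,\dots,M_n]$ has a kernel of dimension $nq-r_2$. Each kernel vector consists of $n$ vectors in ${\rm col}(A)^\perp$. Together they can span that space only if $n(nq-r_2)\ge q$, that is, if $y\le n-1/n$.

**Remark 1** (Related algebraic results). An $n$-tuple of matrices is a representation of the $n$-arrow Kronecker quiver, where the numbers $z_j$ are classical (Kac, 1980). The linearization of the equations above computes homomorphisms between two such representations. Their generic dimension is studied by Schofield (1992) and Coskun et al. (2021). Gesmundo et al. (2024) find rank deficiencies with the same Fibonacci pattern for sums of Kronecker products. The staircase is implicit in these works as a statement about generic ranks, and we claim no novelty for that statement. Drton et al. (2021) and Derksen and Makam (2021) use related algebra to decide when the matrix normal maximum likelihood estimator exists.

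## 3 Estimation

When $r_1+r_2\ge d_1\vee d_2$, each signal $M_t$ typically has full rank. We combine the observations into a larger matrix whose signal is rank deficient.

**Design.** Call a tuple $T_1,\dots,T_n\in\mathbb R^{a\times b}$ *expanding* if
$$\dim(T_1L+\dots+T_nL)\ge\frac ab\dim L\qquad\text{for every subspace }L\subseteq\mathbb R^b.$$
This is semistability in the sense of King (1994). Part (i) of the next proposition is known, and we include a short proof.

**Proposition 3.1.** *Let $n\ge2$.*

*(i) The transpose of an expanding tuple is expanding. If $a/b\in\mathcal S_n$, almost every tuple of $a\times b$ matrices is expanding.*

*(ii) If $(x_0,y_0)\in\mathcal R_n$ and $x_0y_0<1$, there are integers $a\ge1$ and $b\ge2$ such that*
$$\frac ab,\ \frac a{b-1}\in\mathcal S_n,\qquad x_0<\frac ab<\frac a{b-1}<\frac1{y_0}. \tag{4}$$

Let $T_t^-$ be $T_t$ with its first column deleted. A *design for $(x_0,y_0)$* consists of integers satisfying (4) and a tuple for which both $(T_t)$ and $(T_t^-)$ are expanding. A Gaussian draw gives such a tuple almost surely. The design is chosen once and does not grow with $N$.

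> **Algorithm 1: Kronecker-LIfted Projection (KLIP)**
>
> **Input:** $X_1,\dots,X_n$, the ranks $(r_1,r_2)$, and a design for $(x_0,y_0)$.
>
> 1. Form $\mathcal L(X)=\sum_tT_t\otimes X_t\in\mathbb R^{ad_1\times bd_2}$.
> 2. Compute the projection $\widehat\Pi$ onto its top $br_1+ar_2$ right singular vectors.
> 3. Let $\widehat U_A$ consist of the top $r_1$ eigenvectors of the upper left $d_2\times d_2$ block of $\widehat\Pi$.
>
> **Output:** $\widehat P_A=\widehat U_A\widehat U_A^\top$. To obtain $\widehat P_B$, apply the same steps to $X_t^\top$, with the ranks exchanged and a design for $(y_0,x_0)$.

The cost is $O(N^3)$ operations. The first inequality in (4) forces every block of every kernel vector of $\mathcal L(M)$ into ${\rm col}(A)^\perp$. The last inequality ensures that every vector in ${\rm col}(A)^\perp$ occurs as a first block.

**Least squares.** When $xy\ge1$, we use a global minimizer of
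$$\sum_{t=1}^n\|(I-Q_B)X_t(I-Q_A)\|_{\rm F}^2 \tag{5}$$
over orthogonal projections $Q_A,Q_B$ of ranks $r_1,r_2$. COMPAS is alternating minimization of (5). We do not claim that it finds the global minimum in this regime.

## 4 Theoretical Properties

### 4.1 Convergence Rates Inside the Region

A random element of a Euclidean space is *$K$-diffuse* if, for every $m$, its orthogonal projection onto each $m$-dimensional subspace has a density bounded by $K^m$.

**Assumption 1** (Factors). Each of the tuples $(F_1,\dots,F_n)$ and $(G_1,\dots,G_n)$ is $K$-diffuse.

We also use the event
$$\mathcal E=\Big\{\max_t\ \|F_t\|\vee\|G_t\|\le K\sqrt N\Big\}.$$
For centered Gaussian tuples with covariance eigenvalues bounded above and below, Assumption 1 holds and $\mathbb P(\mathcal E)\ge1-2ne^{-N}$, for a suitable constant $K$. This includes the stationary heterogeneous VAR(1) factors simulated by Chen et al. (2025). Independent entries with bounded densities are also diffuse (Rudelson and Vershynin, 2015).

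Assumption 1 requires neither stationarity nor independence across rows, times or modes. Unlike the assumptions of Chen et al. (2025), it excludes discrete factors.

**Theorem 4.1.** *Fix $n\ge2$, $K\ge1$, a point $(x_0,y_0)\in\mathcal R_n$ with $x_0y_0<1$, and the two designs in Algorithm 1. Suppose that Assumption 1 holds, $x\le x_0$, $y\le y_0$ and $p\wedge q\ge N/K$. For $N\ge N_0$, with probability at least $\mathbb P(\mathcal E)-4e^{-N}$, KLIP satisfies*
$$\|\widehat P_A-P_A\|\vee\|\widehat P_B-P_B\|\le C\,\frac{\max_t\|E_t\|}{\sqrt{N\lambda}} . \tag{6}$$
*The noise may be arbitrary. The constants $C,N_0$ depend only on the fixed quantities.*

Centered Gaussian noise with bounded covariance has $\max_t\|E_t\|\lesssim\sqrt N$ with high probability. The rate is then $\lambda^{-1/2}$, whatever the condition numbers of $A$ and $B$.

**Remark 2** (Comparison with earlier guarantees). Take $d_1\asymp d_2$. Chen et al. (2025) assume that the squared singular values of the loadings lie between the orders $N^{1-\delta_1}$ and $N^{1-\delta_0}$. Their contraction condition requires at least $n\gtrsim(r_1\vee r_2)^2N^{\delta_1-\delta_0}$. Their oracle bound, evaluated at fixed $n$, has order $N^{\delta_1-\delta_0/2-1/2}$. Bound (6) gives $N^{-(1-\delta_1)/2}$, which is the same when $\delta_0=\delta_1$ and smaller otherwise, and it allows ranks proportional to $N$.

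The initializer of Tang et al. (2025) averages rank-$(r_1+r_2)$ singular projections of individual observations. It is therefore designed for $r_1+r_2<d_1\wedge d_2$, which is the square $x,y<1$.

For the remaining results, a *shape* is a vector of four positive integers, and
$$(p,q,r_1,r_2)=\kappa\,(p^0,q^0,r_1^0,r_2^0),\qquad\kappa=1,2,\dots.$$
Thus $(x,y)$ is fixed and $N\asymp\kappa$.

**Theorem 4.2.** *Fix $n$, $K\ge1$, $\gamma>0$, and a shape with $xy\ge1$ and $x+y<n$. Suppose that $(F_t,G_t)_{t\le n}$ is jointly $K$-diffuse, $\|A\|\vee\|B\|\le K\sqrt\lambda$, and $1\le\lambda\le KN$. Put $\mathcal E'=\mathcal E\cap\{\max_t\|E_t\|\le K\sqrt N\}$.*

*There is a constant $C_\gamma$ such that the following holds for large $N$, with probability at least $\mathbb P(\mathcal E')-e^{-N^2}$. For every minimizer of (5), at most $\gamma N$ of the principal angles between the estimated and true loading spaces have sine greater than $C_\gamma\lambda^{-1/2}$. In particular,*
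$$\ell_A+\ell_B\le2\gamma+2C_\gamma^2/\lambda .$$

### 4.2 Lower Bounds

In the *Gaussian model*, $A=\sqrt\lambda\,U_A$ and $B=\sqrt\lambda\,U_B$. All factor entries are $\mathcal N(0,1)$, all noise entries are $\mathcal N(0,\sigma^2)$, and all are independent. With $\sigma=1$ and $\lambda\asymp N^{1-\delta_1}$, $0\le\delta_1<1$, this model satisfies Assumptions 1–5 of Chen et al. (2025) along any shape. Infima below range over all estimators, which may use $\lambda$, $\sigma$ and the ranks.

**Theorem 4.3.** *Fix $n\ge2$ and a shape with $(x,y)$ outside the closure of $\mathcal R_n$. There is $c>0$ such that, in the Gaussian model, for all $\kappa\ge1$, $\lambda>0$ and $\sigma\ge0$,*
$$\inf_{\widehat P_A,\widehat P_B}\ \sup_{U_A,U_B}\ \mathbb P(\ell_A+\ell_B\ge c)\ge0.9 .$$
*If $y<n$, the same bound holds for $\ell_A$ alone. If $x<n$, it holds for $\ell_B$ alone.*

The constant does not depend on $\kappa$, so a fixed fraction of the principal angles stays bounded away from zero.

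Compare this with an oracle that knows $U_B$. Stacking the matrices $U_{B\perp}^\top X_t$ gives an ordinary factor model with an $np\times r_1$ standard Gaussian factor matrix. If $x<n$, its smallest singular value has order $\sqrt N$, and PCA estimates $P_A$ with error $O_{\mathbb P}(\sigma\lambda^{-1/2})$. Hence, on $(0,n)^2\setminus\overline{\mathcal R}_n$, each space is estimable at the oracle rate given the other, but neither is consistently estimable from the data alone.

A standard spiked covariance argument, as in Cai et al. (2015), shows that the rate in Theorem 4.1 is optimal.

**Proposition 4.1.** *Fix $n$ and $K$. In the Gaussian model with $\sigma=1$, $\lambda\ge1$, $q\ge N/K$ and $N$ large,*
$$\inf_{\widehat P_A}\sup_{U_A}\mathbb P\big(\|\widehat P_A-P_A\|\ge c\lambda^{-1/2}\big)\ge1/2,$$
*even when $U_B$ is known.*

Every point of $\mathcal R_n$ has $x+y<n$, so Theorems 4.1 and 4.2 together cover the whole region. With Theorem 4.3, they give the phase transition.

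**Corollary 4.1.** *Fix $n\ge2$ and a shape that is not on the boundary of $\mathcal R_n$. Consider the Gaussian model with $\sigma=1$, $\lambda\to\infty$ and $\lambda=O(N)$. An estimator with $\ell_A+\ell_B\to0$ in probability, uniformly over $U_A,U_B$, exists if and only if $(x,y)\in\mathcal R_n$.*

## 5 Smallest Singular Value of Sums of Kronecker Products

KLIP needs the lifted factor matrices to be well conditioned as soon as their aspect ratio is bounded away from one.

**Lemma 5.1.** *Fix an expanding tuple $T_1,\dots,T_n\in\mathbb R^{a\times b}$ and constants $K\ge1$, $\epsilon>0$. Let $(Z_1,\dots,Z_n)$ be a $K$-diffuse tuple of $p\times r$ matrices, where $1\le p,r\le N$ and $ap-br\ge\epsilon N$. There is $c>0$ such that, for large $N$,*
$$\mathbb P\Big(\sigma_{br}\Big(\sum_tT_t\otimes Z_t\Big)\le c\sqrt N,\ \ \max_t\|Z_t\|\le K\sqrt N\Big)\le e^{-N}.$$

For Gaussian matrices, bounds of this type are available through free probability (Haagerup and Thorbjørnsen, 1999; Bandeira et al., 2023). Our proof uses a small-ball integral and allows dependent, non-Gaussian entries. Its determinant inequality is a version of the positivity of capacity due to Gurvits (2004).

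## 6 Examples

Both examples use the setting of Corollary 4.1.

**Square data.** Let $d_1=d_2=d$ and $r_1=r_2=r$. Consistency is possible for $r/d<n/(n+2)$ and impossible for $r/d>n/(n+2)$. For $r/d<1/2$, KLIP is rate optimal already at $n=2$.

**Small relative ranks.** Let $n=2$ and $(d_1,d_2,r_1,r_2)=\kappa(10000,101,1,170)$. Each loading space has less than two percent of its ambient dimension. Here $x=1/9830$ and $y=1.7$, so both oracles succeed and equations outnumber unknowns. However, $y>3/2$, so neither space can be estimated consistently. If $170$ is replaced by $140$, KLIP estimates both at the minimax rate.

## 7 Conclusion

For a fixed sample size and proportional ranks, the staircase (3) marks the limit of consistent loading estimation in the Gaussian MAFM. Three questions remain open here. We do not treat shapes on the boundary. Our constants depend on $n$ and on the aspect ratios, so sequences along which these diverge are not covered. Finally, for $xy\ge1$ we prove neither a spectral norm rate nor the existence of a consistent polynomial-time estimator.

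## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161.

Chen, E., Han, Y., Li, J. and Xu, K. (2025). Modewise additive factor model for matrix time series. arXiv:2512.25025.

Coskun, I., Huizenga, J. and Kopper, J. (2021). The cohomology of general tensor products of vector bundles on $\mathbb P^2$. arXiv:2008.10695.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

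Franks, C., Soma, T. and Goemans, M. (2022). Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311.

Gesmundo, F., Lysikov, V. and Steffan, V. (2024). Quantum max-flow in the bridge graph. *Transform. Groups*. arXiv:2212.09794.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69.

Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact $C^*$-algebras. *Doc. Math.* 4.

Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2017). Non-commutative Edmonds' problem and matrix semi-invariants. *Comput. Complexity* 26.

Kac, V. (1980). Infinite root systems, representations of graphs and invariant theory. *Invent. Math.* 56.

King, A. (1994). Moduli of representations of finite-dimensional algebras. *Quart. J. Math.* 45.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

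Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65.

Szarek, S. (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.* 43.

Tang, R., Yuan, M. and Zhang, A. R. (2025). Mode-wise principal subspace pursuit and matrix spiked covariance model. *J. R. Stat. Soc. B* 87.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Yuan, C., Gao, Z., He, X., Huang, W. and Guo, J. (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. *J. R. Stat. Soc. B* 85.

# Appendix

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. Integrating the Gaussian density over a ball of radius $u$ gives
$$\omega_mu^m\le(2\pi)^{m/2}e^{u^2/2}. \tag{7}$$
Tuples of matrices carry the Euclidean norm of their entries. We write $\bar F_t=U_{B\perp}^\top F_t$ and $\bar G_t=U_{A\perp}^\top G_t$.

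## A Proofs of Proposition 3.1 and Lemma 5.1

### A.1 Proof of Proposition 3.1

(i) Expansion fails exactly when there are subspaces $L,W$, of dimensions $l,k$, with $T_tL\subseteq W$ for all $t$ and $k/a<l/b$. Passing to annihilators shows that this condition is invariant under transposition.

Now work over $\mathbb C$. Grassmannians are projective, so the nonexpanding tuples form an algebraic set. It suffices to show that this set is proper. Its real points then form a null set, and a real tuple that expands all complex subspaces expands all real ones.

Suppose $a/b\in[s_*,1/s_*]$, that is, $a/b+b/a\le n$. A violating pair $(L,W)$ imposes $nl(a-k)$ independent linear conditions on the tuple. Such pairs form a family of dimension
$$l(b-l)+k(a-k)<l(a-k)\Big(\frac ba+\frac ab\Big)\le nl(a-k).$$
Hence the nonexpanding set is proper.

By transposition, it remains to treat $(a,b)=g(z_{j+1},z_j)$ with $g\ge1$. We use induction on $j$. For $j=1$ we have $a=nb$, and any tuple with $[T_1,\dots,T_n]$ invertible is expanding.

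Given an expanding $a\times b$ tuple, the map $v\mapsto(T_1v,\dots,T_nv)$ is injective. Let $[T_1',\dots,T_n']:\mathbb C^{na}\to\mathbb C^{na-b}$ be the quotient by its range. For $W\subseteq\mathbb C^a$ of dimension $k$, the space $L=\{v:T_tv\in W\text{ for all }t\}$ has dimension at most $bk/a$. Therefore
$$\dim\sum_tT_t'W=nk-\dim L\ge\frac{na-b}{a}\,k .$$
So $(T_t')$ is expanding, and its size is $gz_{j+2}\times gz_{j+1}$.

(ii) Choose $s\in\mathcal S_n$ with $x_0<s$ and $y_0<n-s$. Note that $s\ne n$.

- If $s=s_j$, take $(a,b)=(z_jz_{j+1},z_{j+1}^2)$.
- If $s=1/s_{j+1}$ with $j\ge1$, take $(a,b)=(z_{j+1}z_{j+2},z_{j+1}^2)$.

In both cases (2) gives $a/b=s$ and $a/(b-1)=1/(n-s)\in\mathcal S_n$.

Suppose instead that $s\in[s_*,1/s_*]$. If $n\ge3$, the open intervals $(x_0,1/y_0)$ and $(s_*,1/s_*)$ intersect. Their intersection contains $a/b$ and $a/(b-1)$ for suitable large $a,b$. If $n=2$, then $x_0,y_0<1$, and $s$ can be replaced by some $s_j$. ∎

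### A.2 Proof of Lemma 5.1

Identify the matrix in the lemma with the operator $\mathcal L\xi=\sum_tZ_t\xi T_t^\top$ on $\mathbb R^{r\times b}$. For fixed $\xi$, let $\nu_1\ge\dots\ge\nu_b$ be the eigenvalues of $\xi^\top\xi$. Let $\mu_1\ge\dots\ge\mu_a$ be those of $\sum_tT_t\xi^\top\xi T_t^\top$.

**Step 1: a determinant inequality.** If $P$ is an orthogonal projection of rank $l\ge1$, then $\sum_tT_tPT_t^\top$ has rank at least $\lceil al/b\rceil$. By compactness, its $\lceil al/b\rceil$th eigenvalue is at least some $c>0$, uniformly in $P$.

Since $\xi^\top\xi\succeq\nu_lP$ for some such $P$, we obtain $\mu_{\lceil al/b\rceil}\ge c\nu_l$. Hence $\mu_{\lceil au\rceil}\ge c\nu_{\lceil bu\rceil}$ for $0<u\le1$, and
$$1\vee\mu_{\lceil au\rceil}\ge c\,(1+\nu_{\lceil bu\rceil}).$$
Taking logarithms and integrating over $u$ gives
$$\prod_{i=1}^a(1\vee\mu_i)\ge c\,\det(I+\xi^\top\xi)^{a/b}. \tag{8}$$

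**Step 2: a small-ball bound.** Put $K_1=1+K\sum_t\|T_t\|$. The nonzero singular values of the linear map $(Z_t)\mapsto\mathcal L\xi$ are the nonzero $\sqrt{\mu_i}$, each repeated $p$ times. Project $(Z_t)$ onto the right singular directions with $\mu_i>1$. There are $m\le aN$ of them.

The event $\|\mathcal L\xi\|_{\rm F}\le K_1\sqrt N$ confines this projection to an ellipsoid of volume $\omega_m(K_1\sqrt N)^m\prod_{\mu_i>1}\mu_i^{-p/2}$. Diffuseness, (7) and (8) yield
$$\mathbb P\big(\|\mathcal L\xi\|_{\rm F}\le K_1\sqrt N\big)\le C^N\det(I+\xi^\top\xi)^{-ap/(2b)}. \tag{9}$$

**Step 3: integration.** Let $\delta\le1/2$, and let $\mathcal B$ be the event in the lemma with $c=\delta$. On $\mathcal B$, some $\xi_0$ of norm $1/\delta$ has $\|\mathcal L\xi_0\|_{\rm F}\le\sqrt N$. Every $\xi$ in the unit ball around $\xi_0$ then has $\|\mathcal L\xi\|_{\rm F}\le K_1\sqrt N$. By Tonelli's theorem and (9),
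$$\omega_{rb}\,\mathbb P(\mathcal B)\le C^N\int_{\|\xi\|_{\rm F}\ge1/(2\delta)}\det(I+\xi^\top\xi)^{-ap/(2b)}\,d\xi .$$
For large $N$ we have $ap/b\ge r+b+\epsilon N/(2b)$. Also $\det(I+\xi^\top\xi)\ge\|\xi\|_{\rm F}^2$. The integral is therefore at most
$$(2\delta)^{\epsilon N/(2b)}\int\det(I_r+\xi\xi^\top)^{-(r+b)/2}\,d\xi .$$
For $\Sigma\succ0$ and $k\ge r+1$,
$$\int_{\mathbb R^r}\det(\Sigma+ww^\top)^{-k/2}dw=(\det\Sigma)^{-(k-1)/2}\int_{\mathbb R^r}(1+\|w\|^2)^{-k/2}dw .$$
The last integral is at most $(r+1)\omega_r$, by polar coordinates. Integrating the $b$ columns of $\xi$ one at a time gives the bound $((r+1)\omega_r)^b$.

Finally, $\omega_{rb}\ge b^{-rb/2}\omega_r^b$, because the unit ball contains a product of $b$ balls of radius $b^{-1/2}$. Thus $\mathbb P(\mathcal B)\le C^N(2\delta)^{\epsilon N/(2b)}$, with $C$ independent of $\delta$. A small constant $\delta$ completes the proof. ∎

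## B Proofs of Theorem 4.1 and Proposition 4.1

### B.1 Proof of Theorem 4.1

Lifts of the form $\sum_tT_t\otimes M_t$ are used to find zero blocks in exact arithmetic by Ivanyos et al. (2017); see also Franks et al. (2022). Here we need quantitative control of the lift and its kernel.

Rotating the factor coordinates preserves Assumption 1 and $\mathcal E$. We may therefore take $A=U_A\Lambda_A$ and $B=U_B\Lambda_B$, with diagonal $\Lambda_A,\Lambda_B\succeq\sqrt\lambda I$.

The tuples $(\bar F_t)$ and $(\bar G_t)$ are $K$-diffuse. By (4), both $ap-br_1$ and $(b-1)q-ar_2$ are at least $cN$. Apply Lemma 5.1 to $(T_t)$ and to the transpose of $(T_t^-)$. On $\mathcal E$, outside an event of probability at most $2e^{-N}$,
$$\sigma_{br_1}\Big(\sum_tT_t\otimes\bar F_t\Big)\ge c\sqrt N,\qquad \sigma_{ar_2}\Big(\sum_tT_t^-\otimes\bar G_t^\top\Big)\ge c\sqrt N. \tag{10}$$
The rest of the proof is deterministic.

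**The lifted signal.** Put $m=br_1+ar_2$. We have
$$\mathcal L(M)=\sqrt N\,V_1\,{\rm diag}(I_b\otimes\Lambda_A,\ I_a\otimes\Lambda_B)\,V_2^\top,$$
where
$$V_1=\Big[N^{-1/2}\sum_tT_t\otimes F_t,\ \ I_a\otimes U_B\Big],\qquad V_2=\Big[I_b\otimes U_A,\ \ N^{-1/2}\sum_tT_t^\top\otimes G_t\Big].$$
In coordinates adapted to $(U_{B\perp},U_B)$, the matrix $V_1$ is block triangular. Its diagonal blocks are $N^{-1/2}\sum_tT_t\otimes\bar F_t$ and $I$, and its off-diagonal block is bounded. Hence $\sigma_m(V_1)\ge c$.

The same argument gives $\sigma_m(V_2)\ge c$, because $\sum_tT_t^\top\otimes\bar G_t$ contains the transpose of the second matrix in (10) among its rows. Thus $\mathcal L(M)$ has rank $m$, and
$$\sigma_m(\mathcal L(M))\ge c\sqrt{N\lambda},\qquad \ker\mathcal L(M)=\Big\{(I_b\otimes U_{A\perp})\xi:\ \Big(\sum_tT_t\otimes\bar G_t^\top\Big)\xi=0\Big\}.$$

**The eigengap.** Let $\Pi$ project onto the row space of $\mathcal L(M)$, and let $\Pi_{11}$ be its upper left block. The description of the kernel gives $\Pi_{11}U_A=U_A$.

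Fix a unit vector $v\in\mathbb R^q$. By (10), the second matrix there has a right inverse of norm at most $C/\sqrt N$. So the equation
$$\Big(\sum_tT_t^-\otimes\bar G_t^\top\Big)\xi^-=-\sum_t(T_te_1)\otimes(\bar G_t^\top v)$$
has a solution with $\|\xi^-\|\le C$. The kernel of $\mathcal L(M)$ therefore contains a vector $w$ with $\|w\|\le C$ whose first block is $u=U_{A\perp}v$. It follows that
$$1-u^\top\Pi_{11}u=\|(I-\Pi)(e_1\otimes u)\|^2\ge\frac{\langle w,e_1\otimes u\rangle^2}{\|w\|^2}\ge c .$$
Hence ${\rm col}(A)$ is the top eigenspace of $\Pi_{11}$, with gap at least $c$.

**Perturbation.** Since $\sigma_{m+1}(\mathcal L(X))\le\|\mathcal L(E)\|$, we have $\|\mathcal L(M)(I-\widehat\Pi)\|\le2\|\mathcal L(E)\|$. Consequently,
$$\|\widehat\Pi-\Pi\|\le\frac{2\|\mathcal L(E)\|}{\sigma_m(\mathcal L(M))}\le C\,\frac{\max_t\|E_t\|}{\sqrt{N\lambda}}.$$
The Davis–Kahan theorem, applied to the upper left blocks, proves (6) for $A$. Transposition gives the bound for $B$. ∎

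### B.2 Proof of Proposition 4.1

The rows of the matrices $(U_B,U_{B\perp})^\top X_t$ are independent centered Gaussian vectors. Their covariances are $\lambda P_A+I$ or $\lambda P_A+(1+\lambda)I$. For projections $P,P'$ of equal rank,
$${\rm KL}\big(\mathcal N(0,I+\theta P)\,\|\,\mathcal N(0,I+\theta P')\big)=\frac{\theta^2}{4(1+\theta)}\|P-P'\|_{\rm F}^2 .$$
The divergence between two laws of the data is thus at most $nd_1\lambda\|P_A-P_{A'}\|_{\rm F}^2/4$.

Fix $U_A$, and replace its first column $u$ by $\sqrt{1-\alpha^2}\,u+\alpha v$, where $\alpha=c_0\lambda^{-1/2}$. Let $v$ range over a $1/2$-separated set of at least $e^{cq}$ unit vectors in ${\rm col}(U_A)^\perp$. The resulting projections are $c\alpha$-separated in spectral norm, and all divergences are at most $Cc_0^2N$. Fano's inequality gives the result for small $c_0$. ∎

## C Proof of Theorem 4.2

**Step 1: three dimension counts.** For real $0\le k\le p\wedge r_2$ and $0\le l\le q\wedge r_1$, define
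$$\begin{aligned}
\Delta_F&=nl(p-k)-k(p-k)-l(r_1-l),\\
\Delta_G&=nk(q-l)-l(q-l)-k(r_2-k),\\
\Delta&=n(kq+lp-kl)-k(d_1-k)-l(d_2-l).
\end{aligned}$$
We claim that at least one is positive when $(k,l)\ne(0,0)$. The hypotheses give $x+1/x<n$ and $y+1/y<n$.

If $l>xk$, then $0\le r_1-l<x(p-k)$, so $\Delta_F>l(p-k)(n-x-1/x)>0$. Symmetrically, $k>yl$ implies $\Delta_G>0$. Otherwise $l\le xk$ and $k\le yl$. Then $k,l>0$, and
$$\Delta=(q-l)\{(n-y)k-l\}+(p-k)\{(n-x)l-k\}+kl(n-x-y)>0 .$$
By compactness and homogeneity, there is $\beta>0$ such that
$$\max(\Delta_F,\Delta_G,\Delta)\ge\beta N^2\qquad\text{whenever }k+l\ge\gamma N. \tag{11}$$

**Step 2: normalization.** Put $\tau=\lambda^{-1/2}$ and $Y_t=\tau M_t$. Let $\mathcal V=\{W:P_B^\perp WP_A^\perp=0\}$. For $W\in\mathcal V$,
$$\tau^2\big(\|WA\|_{\rm F}^2+\|W^\top B\|_{\rm F}^2\big)\ge\|W\|_{\rm F}^2 .$$
So the map from the factors to $Y=(Y_t)$ is onto $\mathcal V^n$, with all nonzero singular values at least one. Hence $Y$ is $K$-diffuse in $\mathcal V^n$. By (7), each fixed orthogonal projection $\Pi$ of rank $m$ in that space satisfies
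$$\mathbb P(\|\Pi Y\|\le C_1\delta N)\le C^{N^2}\delta^m\qquad(\delta>0), \tag{12}$$
where $C$ depends on $C_1$ but not on $\delta$.

On $\mathcal E'$ we have $\|Y\|\le CN$. Comparing a minimizer of (5) with the true pair also gives
$$\sum_t\|\widehat P_B^\perp Y_t\widehat P_A^\perp\|_{\rm F}^2\le4\tau^2\sum_t\|E_t\|_{\rm F}^2\le C\tau^2N^2. \tag{13}$$

By the CS decomposition, the ranges of $\widehat P_B^\perp$ and $\widehat P_A^\perp$ have orthonormal bases
$$b_i=\cos\theta_i\,u_i+\sin\theta_i\,w_i\quad(i\le p),\qquad a_j=\cos\phi_j\,u_j'+\sin\phi_j\,w_j'\quad(j\le q).$$
The angles lie in $[0,\pi/2]$ and are nonincreasing. The vectors $u_i$ and $u_j'$ are orthonormal bases of ${\rm col}(B)^\perp$ and ${\rm col}(A)^\perp$. The vectors $w_i$ and $w_j'$ with nonzero angles are orthonormal in ${\rm col}(B)$ and ${\rm col}(A)$, and we set the others to zero. The nonzero angles are the nonzero principal angles in the theorem.

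Since $u_i^\top Y_tu_j'=0$, we have $b_i^\top Y_ta_j=\langle Y_t,W_{ij}\rangle$, where
$$W_{ij}=\cos\theta_i\sin\phi_j\,u_iw_j'^\top+\sin\theta_i\cos\phi_j\,w_iu_j'^\top+\sin\theta_i\sin\phi_j\,w_iw_j'^\top .$$
These matrices are mutually orthogonal in $\mathcal V$, and $\|W_{ij}\|_{\rm F}\ge\sin\theta_i\vee\sin\phi_j$. When $W_{ij}\neq0$, let $\bar W_{ij}$ be its normalization.

**Step 3: separating the angles.** Fix small $\eta,\delta\in(0,1/2)$, to be chosen below. Put $i_0=\lceil1/\eta\rceil$ and $C_\gamma=\delta^{-i_0}$.

There are at most $N$ angles. So, for some $\zeta\in\{\tau\delta^{-1},\dots,\tau\delta^{-i_0}\}$, at most $\eta N$ of their sines lie in $(\delta\zeta,\zeta]$. Let $k,l$ count the $\theta_i,\phi_j$ with sine above $\zeta$, and let $\bar k,\bar l$ count those with sine above $\delta\zeta$. Then $\bar k+\bar l\le k+l+\eta N$. If the conclusion of the theorem fails, then $k+l\ge\gamma N$.

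Define
$$Q_F=\sum_t\sum_{i>\bar k,\,j\le l}(u_i^\top Y_tw_j')^2,\qquad Q_G=\sum_t\sum_{i\le k,\,j>\bar l}(w_i^\top Y_tu_j')^2,$$
$$Q_H=\sum_t\sum_{i\le k,\,j\le l}\langle Y_t,\bar W_{ij}\rangle^2 .$$
We claim that
$$Q_F+Q_G+Q_H\le C\delta^2N^2. \tag{14}$$
In all three index sets, $\|W_{ij}\|_{\rm F}\ge\zeta\ge\tau/\delta$. By (13), the sum of $\langle Y_t,\bar W_{ij}\rangle^2$ over these sets is at most $C\delta^2N^2$. This handles $Q_H$.

If $i>\bar k$ and $j\le l$, the last two coefficients of $\bar W_{ij}$ are at most $\delta$, and the first is at least $1/2$. Together with $\|Y\|\le CN$, this bounds $Q_F$. The argument for $Q_G$ is symmetric.

**Step 4: union bounds.** Fix $(k,l,\bar k,\bar l)$. A Grassmann or Stiefel manifold of dimension $m$, formed from a space of dimension at most $N$, has a $\delta$-net in spectral norm with at most $C^{N^2}\delta^{-m}$ points (Szarek, 1998). Moving the relevant projections or frames by $\delta$ changes the square root of each $Q$ by at most $C\delta\|Y\|\le C\delta N$.

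The quantity $Q_F$ depends only on two subspaces, which range over Grassmannians of total dimension $\bar k(p-\bar k)+l(r_1-l)$. It is the squared norm of a projection of $Y$ of rank $nl(p-\bar k)$. By (12), the probability that $\mathcal E'$ holds and $Q_F\le C\delta^2N^2$ for some choice of subspaces is at most
$$C^{N^2}\delta^{\Delta_F-C\eta N^2}.$$
The same bound holds for $Q_G$, with $\Delta_G$.

The sum in (14) is the squared norm of a projection of rank $n\{l(p-\bar k)+k(q-\bar l)+kl\}$. It depends on the frames
$$(u_i)_{i\le\bar k},\qquad (w_i)_{i\le k},\qquad (u_j')_{j\le\bar l},\qquad (w_j')_{j\le l},$$
which have total dimension at most $k(d_1-k)+l(d_2-l)+C\eta N^2$.

It also depends on $k+l$ angles. Round these up to a grid of mesh at most $\delta\tau$. This changes the coefficients of each $\bar W_{ij}$ in $Q_H$ by at most $C\delta$. Since $\lambda\le KN$, there are at most $(C/(\delta\tau))^N\le e^{N^2}$ choices for large $N$. So the same probability bound holds for the full sum, with $\Delta$.

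The constants $C$ do not depend on $\delta$ or $\eta$. Choose $\eta$ with $C\eta\le\beta/2$, and use the best of the three bounds for each $(k,l,\bar k,\bar l)$. By (11), failure on $\mathcal E'$ has probability at most $(N+1)^4C^{N^2}\delta^{\beta N^2/2}$. This is at most $e^{-N^2}$ for small $\delta$.

The last assertion follows from $N(\ell_A+\ell_B)=2\sum_i\sin^2\theta_i+2\sum_j\sin^2\phi_j$. ∎

## D Proof of Theorem 4.3

The signal is a cubic function of order $N^2$ parameters. We show that this function generically has fibers of dimension of order $N^2$, and that its Jacobian is typically at least $e^{-CN^2}$. A volume estimate then prevents the posterior from concentrating within the fibers.

### D.1 The linearized problem

For tuples $\Phi_t\in\mathbb R^{p\times r_1}$ and $\Gamma_t\in\mathbb R^{r_2\times q}$, define
$$\mathcal D_{\Phi,\Gamma}(S,R)=(R\Gamma_t-\Phi_tS)_{t\le n},\qquad S\in\mathbb R^{r_1\times q},\quad R\in\mathbb R^{p\times r_2}.$$
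Its kernel elements are called homomorphisms from $\Gamma$ to $\Phi$. They compose componentwise.

At scale $\kappa$, let $\rho_\kappa$ be the maximal rank of $\mathcal D$, and let $h_\kappa$ be the corresponding kernel dimension. These values are attained almost everywhere and are the same over $\mathbb R$ and $\mathbb C$.

We use the following result of Schofield (1992, Theorem 5.4). Put $\alpha=(q,r_2)$, $\beta=(r_1,p)$ and $\langle\alpha,\beta\rangle=\alpha_1\beta_1+\alpha_2\beta_2-n\alpha_1\beta_2$. The generic dimension of the cokernel of $\mathcal D$ is
$${\rm ext}(\alpha,\beta)=\max_{\alpha'}\{-\langle\alpha',\beta\rangle\}=\max_{\beta'}\{-\langle\alpha,\beta'\rangle\}.$$
Here $\alpha'$ ranges over the dimension vectors of subrepresentations of a general complex representation of dimension $\alpha$. Likewise, $\beta'$ ranges over those of quotients of a general representation of dimension $\beta$.

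The first formula is homogeneous in $\beta$, and the second is homogeneous in $\alpha$. The generic kernel dimension equals $\langle\alpha,\beta\rangle+{\rm ext}(\alpha,\beta)$. Therefore
$$h_\kappa=\kappa^2h_1,\qquad\rho_\kappa=\kappa^2\rho_1. \tag{15}$$

**Lemma D.1.** *If $(x,y)\notin\overline{\mathcal R}_n$, then $h_1\ge1$.*

*Proof.* If $x+y>n$, the domain of $\mathcal D$ has larger dimension than its target. Otherwise we may assume, by transposition, that $x\le y$. Then $s_{j-1}<x\le s_j$ and $y>n-s_j$ for some $j\ge1$.

By (15), we may scale the shape so that $s_jp$ is an integer. Almost every $\Phi$ then consists of the first $r_1$ columns of an expanding $p\times s_jp$ tuple. Thus
$$\dim\sum_t\Phi_tL\ge s_j^{-1}\dim L\qquad\text{for all }L. \tag{16}$$
Let $T$ be an expanding $z_{j+1}\times z_j$ tuple. In the linear systems for homomorphisms $\Gamma\to T$ and $T\to\Phi$, unknowns exceed equations by
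$$z_{j+1}q\,(s_j+y-n)>0\qquad\text{and}\qquad r_1z_j-pz_{j-1}>0,$$
respectively. So nonzero homomorphisms of both kinds exist.

Write the second as $(S,R)$, with $RT_t=\Phi_tS$, and let $l={\rm rank}\,S$ and $k={\rm rank}\,R$. Applying (16) to the range of $S$ gives $k\ge l/s_j$. Since $T_t\ker S\subseteq\ker R$, expansion of $T$ gives $z_{j+1}-k\ge(z_j-l)/s_j$, that is, $k\le l/s_j$.

Hence $kz_j=lz_{j+1}$, and coprimality forces $(l,k)=(z_j,z_{j+1})$. Both $S$ and $R$ are injective, so the composite homomorphism $\Gamma\to\Phi$ is nonzero. ∎

For a linear map $L$, write $J_\rho(L)=\sigma_1(L)\cdots\sigma_\rho(L)$.

**Lemma D.2.** *If $\Phi$ and $\Gamma$ have independent standard Gaussian entries, then*
$$\mathbb E\,\big|\log J_{\rho_\kappa}(N^{-1/2}\mathcal D_{\Phi,\Gamma})\big|\le CN^2 .$$

*Proof.* The positive part of the logarithm has mean at most $\rho_\kappa\,\mathbb E\|N^{-1/2}\mathcal D\|\le CN^2$. It remains to bound the mean of the logarithm from below.

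At scale one, choose $Y^0=(\Phi^0,\Gamma^0)$ and a $\rho_1\times\rho_1$ minor of $\mathcal D_{Y^0}$ with value $\mu\ne0$. At scale $\kappa$, replace each selected row and column coordinate by the corresponding $\kappa\times\kappa$ block of coordinates. This defines a minor $f(Y)$ of $\mathcal D_Y$, where $Y=(\Phi,\Gamma)$. By (15), its size is $\rho_\kappa$. So $f$ is a homogeneous polynomial of degree $\rho_\kappa$, and $|f|\le J_{\rho_\kappa}(\mathcal D)$.

Let $Z$ be a complex $\kappa\times\kappa$ matrix. At $Y=Y^0\otimes Z$, the map $\mathcal D$ multiplies each block of $S$ on the left by $Z$ and each block of $R$ on the right by $Z$, and then applies $\mathcal D_{Y^0}\otimes I_{\kappa^2}$. Therefore
$$|f(Y^0\otimes Z)|=|\mu|^{\kappa^2}|\det Z|^{\kappa\rho_1}. \tag{17}$$

Let $Y'$ be an independent copy of $Y$, and put $W=(Y-iY')/2$. For every $\theta$, the vector $e^{i\theta}W+e^{-i\theta}\overline W$ has the law of $Y$. By homogeneity of $f$ and subharmonicity of $\log|f|$ on complex lines,
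$$\mathbb E\log|f(Y)|=\mathbb E\int_0^{2\pi}\log|f(W+e^{-2i\theta}\overline W)|\frac{d\theta}{2\pi}\ge\mathbb E\log|f(W)| .$$
Write $W=W_0+W_1$, where $W_0$ is the orthogonal projection onto the complex subspace $\{Y^0\otimes Z\}$. The two parts are independent, and $e^{i\theta}W_1$ has the law of $W_1$. A second use of subharmonicity gives $\mathbb E\log|f(W)|\ge\mathbb E\log|f(W_0)|$.

Now $W_0=Y^0\otimes Z$, where $Z$ has independent circular Gaussian entries with a variance $v_0$ that does not depend on $\kappa$. By Gram–Schmidt, $v_0^{-\kappa}|\det Z|^2$ is a product of independent Gamma variables with shapes $1,\dots,\kappa$. Hence $\mathbb E\log|\det Z|\ge\frac\kappa2\log\kappa-C\kappa$. By (17),
$$\mathbb E\log|f(Y)|\ge\tfrac12\rho_\kappa\log\kappa-C\kappa^2 .$$
Since $N\asymp\kappa$, the lemma follows. ∎

### D.2 A volume bound

**Lemma D.3.** *Let $K\ge1$, and let $\Psi:\mathbb R^D\to\mathbb R^{D'}$, with $D'\le KD$, be a polynomial map of degree at most three. Let its derivative have maximal rank $\rho=D-h$, where $1\le h<D$. Let $\Omega$ be a Borel set on which $\|\Psi\|\le K\sqrt D$ and $J_\rho(d\Psi)\ge K^{-D}$. Suppose that any two points of $\Omega$ with the same image are within distance $\epsilon\sqrt D$. Then*
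$${\rm vol}(\Omega)\le C^D\epsilon^h,$$
*where $C$ depends only on $K$.*

*Proof.* Since $d\Psi$ has rank at most $\rho$, the number $J_\rho(d\Psi)^2$ is the sum of the squares of its $\rho\times\rho$ minors. There are at most $2^{D+D'}$ of these. Partition $\Omega$ into at most that many sets, on each of which one fixed minor has absolute value at least $C^{-D}$.

Consider one nonempty part $\Omega'$, whose minor has row set $I$ and column set $I'$. Define
$$\Xi(v)=\big(\Psi_I(v),\ (v_i)_{i\notin I'}\big)\in\mathbb R^\rho\times\mathbb R^h .$$
Up to sign, its Jacobian determinant is the chosen minor. By Bézout's theorem, each point has at most $3^\rho$ preimages at which that determinant is nonzero. The area formula gives
$${\rm vol}(\Omega')\le C^D\,{\rm vol}(\Xi(\Omega')).$$

Let $\mathcal Y$ be the Zariski closure of $\Psi(\mathbb C^D)$. It is irreducible of dimension $\rho$, and its degree is at most $3^\rho$. Indeed, a general affine space of codimension $\rho$ meets $\mathcal Y$ in $\deg\mathcal Y$ points, all in the image of $\Psi$. Their disjoint preimages form the zero set of $\rho$ cubics, which has at most $3^\rho$ irreducible components.

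The coordinate projection $\mathcal Y\to\mathbb C^I$ is dominant, because the minor is not identically zero. Its general fiber is therefore finite, with at most $\deg\mathcal Y$ points. Thus, for almost every $w\in\mathbb R^\rho$, the equation $\Psi_I(v)=w$ leaves at most $3^\rho$ possible values of $\Psi(v)$.

By hypothesis, the section of $\Xi(\Omega')$ over such a $w$ is covered by $3^\rho$ balls of radius $\epsilon\sqrt D$. Fubini's theorem and (7) give
$${\rm vol}(\Xi(\Omega'))\le\omega_\rho(K\sqrt D)^\rho\cdot3^\rho\,\omega_h(\epsilon\sqrt D)^h\le C^D\epsilon^h .$$
Summing over the parts proves the lemma. ∎

### D.3 Completion of the proof

We bound the success probability under a prior on the loading spaces. Conditioning on the noise and on any randomization reduces the problem to estimators that are functions of the signal. After rescaling, the signal is $M_t=F_tU_A^\top+U_BG_t^\top$.

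**Prior and coordinates.** Let $S\in\mathbb R^{r_1\times q}$ and $R\in\mathbb R^{p\times r_2}$ be independent standard Gaussian matrices. Put
$$g_1=\begin{pmatrix}I_{r_2}&0\\N^{-1/2}R&I_p\end{pmatrix},\qquad g_2=\begin{pmatrix}I_q&0\\N^{-1/2}S&I_{r_1}\end{pmatrix}.$$
Let $O_1,O_2$ be the orthogonal factors in their QR decompositions. Define the loadings by $O_1=(U_B,U_{B\perp})$ and $O_2=(U_{A\perp},U_A)$. Then
$$O_1^\top M_tO_2=\begin{pmatrix}\bar G_t^\top&U_B^\top F_t+G_t^\top U_A\\0&\bar F_t\end{pmatrix},\qquad g_1^{-1}M_tg_2=:\begin{pmatrix}\Gamma_t&H_t\\0&\Phi_t\end{pmatrix}. \tag{18}$$
Given $(S,R)$, the three nonzero blocks in the first expression have independent Gaussian entries of variance one or two.

Let $v=(S,R,\Gamma,\Phi,H)\in\mathbb R^D$, where $D\asymp N^2$. By (18), $M=\Psi(v)$ for a cubic polynomial map $\Psi$. Differentiating gives
$$g_1^{-1}(dM_t)g_2=\begin{pmatrix}d\Gamma_t-N^{-1/2}H_t\,dS&dH_t\\N^{-1/2}(dR\,\Gamma_t-\Phi_t\,dS)&d\Phi_t+N^{-1/2}dR\,H_t\end{pmatrix}. \tag{19}$$
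So $d\Psi$ is equivalent, through invertible linear maps, to $I\oplus N^{-1/2}\mathcal D_{\Phi,\Gamma}$. Its maximal rank is $D-h_\kappa$. By (15) and Lemma D.1, $h_\kappa\ge\kappa^2$.

**A typical set.** Let $\mathcal G$ be the set of $v$ for which
$$\|S\|\vee\|R\|\vee\max_t\|M_t\|\le C_0\sqrt N,\qquad J_{\rho_\kappa}\big(N^{-1/2}\mathcal D_{\bar F,\bar G^\top}\big)\ge e^{-C_0N^2}.$$
Gaussian norm bounds, Lemma D.2 and Markov's inequality give $\mathbb P(\mathcal G)\ge0.96$ for a large constant $C_0$.

On $\mathcal G$, the matrices $g_1,g_2$, their triangular QR factors, and the inverses of all these matrices have bounded norm. This has two consequences.

First, the two block matrices in (18) are related by a bounded linear map with bounded inverse. The density of $v$ on $\mathcal G$ is therefore at most $C^{N^2}$.

Second, $\Phi_t$ and $\Gamma_t$ arise from $\bar F_t$ and $\bar G_t^\top$ by left and right multiplications that do not depend on $t$. These multiplications are bounded and have bounded inverses, as do the equivalences in (19). Hence $J_{D-h_\kappa}(d\Psi)\ge C^{-N^2}$ on $\mathcal G$. Also $\|\Psi\|\le CN$ there.

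**The success set.** Fix an estimator. Let $\Omega$ be the subset of $\mathcal G$ on which $\ell_A+\ell_B<\epsilon^2$. If $v,v'\in\Omega$ have the same image, the estimator takes the same value at both. Thus
$$\|P_A-P_{A'}\|_{\rm F}+\|P_B-P_{B'}\|_{\rm F}\le C\epsilon\sqrt N. \tag{20}$$
In block notation, $S=\sqrt N(P_A^\perp)_{21}(P_A^\perp)_{11}^{-1}$ and $R=\sqrt N(P_B)_{21}(P_B)_{11}^{-1}$. The inverses are bounded on $\mathcal G$. So (20) gives $\|S-S'\|_{\rm F}+\|R-R'\|_{\rm F}\le C\epsilon N$. The second identity in (18) and the bound on $\|M_t\|$ then give $\|v-v'\|\le C\epsilon N$.

Lemma D.3 and the density bound now yield, for $\epsilon\le1$,
$$\mathbb P(v\in\Omega)\le C^{N^2}\epsilon^{h_\kappa}\le(C'\epsilon)^{\kappa^2}.$$
For a small constant $\epsilon$, this is at most $0.05$ for every $\kappa$. The prior probability of success is then at most $0.1$, which proves the first assertion with $c=\epsilon^2$.

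**One loading space at a time.** Suppose $y<n$. Add to $\mathcal G$ the condition $\sum_t\bar G_t^\top\bar G_t\succeq cNI$. The stacked matrix is standard Gaussian of size $nq\times r_2$, with fixed aspect ratio $y/n<1$. For small $c$, the added condition therefore fails with probability at most $0.01$, for every $\kappa$.

If $v,v'\in\mathcal G$ have the same image, then $P_{B'}^\perp M_tP_{A'}^\perp=0$, so
$$P_{B'}^\perp U_B\bar G_t^\top U_{A\perp}^\top=P_{B'}^\perp M_tP_A^\perp=P_{B'}^\perp M_t(P_{A'}-P_A).$$
Summing squared Frobenius norms over $t$ gives $\|P_B-P_{B'}\|_{\rm F}\le C\|P_A-P_{A'}\|_{\rm F}$. Hence (20) follows from $\ell_A<\epsilon^2$ alone, and the preceding argument applies unchanged. The statement for $\ell_B$ follows by transposition. ∎
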